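# The Worst-Case Iteration Complexity of the Safeguarded Accelerated Proximal ADMM for Structured Cardinality Penalized Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safeguarded accelerated proximal ADMM (SAP-ADMM) of Bian, Tao and Wu solves a capped-$\ell_1$ relaxation of $\min_x f(Ax)+\lambda_0\|Dx\|_0$. Under their assumptions, its KKT residual is $O(1/k)$ or $o(1/k)$ on each fixed instance. We determine how far these rates can be made uniform. Fix the algorithm parameters, the number $m$ of rows of $D$, and a sufficiently large bound on the initial point, the branch solutions and the inverse margins in the assumptions. Then the worst-case number of iterations needed to reach residual $\varepsilon$ is $\Theta(\varepsilon^{-\kappa})$, and we find $\kappa$ for every admissible parameter choice. If the relaxation factor satisfies $t<2$, then $\kappa=2-(2/3)^m$, whatever the momentum parameter $\alpha$ and the safeguard limit $N_{\max}$. If $t=2$, then $\kappa$ can be arbitrarily large, although the unaccelerated method needs only $O(\varepsilon^{-2})$ iterations. For $t=2$ and $N_{\max}>m$, we also construct problems with $x\in\mathbb R^{2m}$ on which reaching a residual of order $1/m$ takes at least $2^m$ iterations.

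## 1. Introduction

Let $f$ be a convex Lipschitz function, $A$ a matrix with $n$ columns, and $D\in\mathbb R^{m\times n}$ a matrix of full row rank. Bian, Tao and Wu [1] treat the problem $\min_x f(Ax)+\lambda_0\|Dx\|_0$ through the exact relaxation

$$\min_{x,y}\ f(Ax)+\lambda_p\|Dx-y\|+\lambda_0\Phi(y),\qquad \Phi(y)=\sum_{j=1}^m\min\{1,|y_j|/\nu\}.\tag{1.1}$$

The function $\Phi$ is a minimum of finitely many convex functions, called branches. SAP-ADMM applies proximal ADMM to the current branch and accelerates it with a momentum parameter $\alpha\ge2$ and a relaxation factor $t\in(0,2]$. An accelerated step that would change the branch is rejected and replaced by a Halpern step. After $N_{\max}$ rejections, only Halpern steps are taken.

By [1, Theorem 3.9], the branch is eventually constant, and the KKT residual is then $O(1/k)$ or $o(1/k)$. The constants depend on the time of the last branch change, which is not estimated there. This leaves open how many iterations the method needs to reach a given accuracy.

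For convex problems the answer is known. The Halpern and fast Krasnosel'skiĭ–Mann iterations have residuals $O(1/k)$ and $o(1/k)$, respectively [3, 8, 9], and Sun et al. [10] transferred these rates to preconditioned ADMM. Chen et al. [4] proved an $\Omega(k^{-1/2})$ lower bound for the KKT residual of classical ADMM. They also showed that Halpern acceleration with relaxation factor $2$ is minimax optimal in a linear-span model for linear programming.

For capped-$\ell_1$ problems with $D=I$, Tao, Wu and Bian [11] proposed a restarted method and proved rates on its final branch. We know of no earlier lower bound for SAP-ADMM, and of no upper bound that covers its branch changes.

The contributions of this paper are as follows.

- On the bounded classes of Assumption 2.1, with $\Gamma\ge C\sqrt m$, the worst-case complexity of SAP-ADMM is $\Theta(\varepsilon^{-\kappa})$ as $\varepsilon\to0$ (Theorems 3.2, 4.4 and 4.7). With $J=\min\{m,N_{\max}-1\}$,

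$$\kappa=\begin{cases}2-(2/3)^m, & t<2,\\ 1+2J/\alpha, & t=2,\ 2J\ge\alpha,\\ 2-\min\limits_{0\le i\le J}(1-2i/\alpha)(2/3)^{m-i}, & t=2,\ 2J<\alpha.\end{cases}\tag{1.2}$$

- For $t<2$, a single row of $D$ therefore raises the exponent from $1$ to $4/3$, and no choice of $\alpha$ or $N_{\max}$ helps. For $\alpha=t=2$, the choice that is optimal in [4], the exponent is $\min\{m+1,N_{\max}\}$ whenever $N_{\max}\ge2$.
- For $t=2$ and $N_{\max}>m$, the method can need $2^m$ iterations to reach accuracy $c/m$ (Theorem 4.8). For $t<2$, or without acceleration, the count is polynomial (Remark 3.3).

Slow rotations are a standard source of lower bounds for splitting methods [4, 5], and [4] also uses a slow drift. Here slow motions serve as clocks. Each clock causes a branch change, and that change starts a new rotation when the anchoring weight is already small.

Section 2 rewrites SAP-ADMM as an anchored recursion. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes.

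**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_{\mathcal M}^2=\langle w,\mathcal Mw\rangle$, and $f^*$ for the convex conjugate. Throughout, $a=\alpha/2\ge1$. The letters $c,C$ denote positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

## 2. From the safeguarded iteration to an anchored recursion

### 2.1. Preliminaries

Fix $\beta>\rho>0$, $\alpha\ge2$, $t\in(0,2]$ and an integer $N_{\max}\ge1$. For $d\in\{1,2,3\}^m$, let $\Phi^d(y)=\sum_j\phi^{d_j}(y_j)$, where

$$\phi^1(s)=|s|/\nu,\qquad \phi^2(s)=1+(|s|-s)/\nu,\qquad \phi^3(s)=\phi^2(-s).$$

Set $d^y_j=1,2,3$ according as $|y_j|<\nu$, $y_j\ge\nu$ or $y_j\le-\nu$. Put $\vartheta=\lambda_0/(\beta\nu)$. The proximal map of $\lambda_0\phi^1/\beta$ is soft thresholding at level $\vartheta$. That of $\lambda_0\phi^2/\beta$ equals $\max\{s,0\}$ for $s\ge-2\vartheta$.

Let $u=(x,y)$, $w=(u,\eta,\mu)$ and $Bu=(Ax,Dx-y)$. One proximal ADMM step $\bar w=T_dw$ is

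$$\begin{aligned}\bar p&=\operatorname{prox}_{f/\rho}(Ax+\eta/\rho),&\bar\eta&=\eta+\rho(Ax-\bar p),\\ \bar q&=\operatorname{prox}_{\lambda_p\|\cdot\|/\rho}(Dx-y+\mu/\rho),&\bar\mu&=\mu+\rho(Dx-y-\bar q),\\ \bar x&=x-(A^\top\tilde\eta+D^\top\tilde\mu)/\beta,&\bar y&=\operatorname{prox}_{\lambda_0\Phi^d/\beta}(y+\tilde\mu/\beta),\end{aligned}\tag{2.1}$$

where $\tilde\eta=2\bar\eta-\eta$ and $\tilde\mu=2\bar\mu-\mu$. The state in [1] also stores $p$ and $q$, which do not enter (2.1). By Moreau's identity, $\bar\eta=\operatorname{prox}_{\rho f^*}(\eta+\rho Ax)$, and $\bar\mu$ is the projection of $\mu+\rho(Dx-y)$ onto the ball of radius $\lambda_p$.

SAP-ADMM starts with $\hat w^0=w^0$ and $d^0=d^{y^0}$. It sets $\bar w^k=T_{d^k}w^k$ and $d^{k+1}=d^{\bar y^k}$. Step $k$ is either an *accelerated step*

$$\hat w^{k+1}=(1-t)w^k+t\bar w^k,\qquad w^{k+1}=w^k+\frac{a(\hat w^{k+1}-w^k)+k(\hat w^{k+1}-\hat w^k)}{k+2a},\tag{2.2}$$

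or a *Halpern step*

$$\hat w^{k+1}=\bar w^k,\qquad w^{k+1}=\frac{w^0+(k+1)\bar w^k}{k+2}.\tag{2.3}$$

Acceleration is *on at $k$* if $(\alpha,t)\ne(2,1)$ and fewer than $N_{\max}$ rejections occurred before step $k$. In that case (2.2) is tried, and it is accepted if it leads to $d^{k+2}=d^{k+1}$. Otherwise it is rejected and (2.3) is used. When acceleration is off, (2.3) is always used. A *run* is a maximal string of consecutive steps of one kind.

With $P_k(u)=\lambda_0\Phi^{d^{k+1}}(y)$, define

$$R_k=\left\|\begin{pmatrix}\bar u^k-\operatorname{prox}_{P_k/\beta}\big(\bar u^k-B^\top(\bar\eta^k,\bar\mu^k)/\beta\big)\\ B\bar u^k-(\bar p^k,\bar q^k)\end{pmatrix}\right\|,\qquad N_\varepsilon=\min\{k:R_k\le\varepsilon\}.$$

This is the KKT residual of [1], taken on the branch of $\bar y^k$. Its two remaining blocks vanish identically. The next assumption is a quantitative form of the hypotheses of [1].

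**Assumption 2.1.** The function $f$ is convex, $L_f$-Lipschitz and level-bounded, and $D$ has full row rank $m$. Also $\lambda_p>\|A\|L_f/\sigma_{\min}(D^\top)$ and $\|\mu^0\|<\lambda_p$. For a given $\Gamma\ge1$,

$$\beta I-\rho B^\top B\succeq\Gamma^{-1}I,\qquad \lambda_0/\nu-3\lambda_p\ge\Gamma^{-1},\qquad\|w^0\|\le\Gamma,$$

and every $T_d$ has a fixed point of norm at most $\Gamma$.

An *instance* is a problem together with an initial point. We denote by $\mathcal P(m,\Gamma)$ the set of instances satisfying Assumption 2.1. Every instance satisfying all the hypotheses of [1] belongs to such a set, and has $N_\varepsilon<\infty$ by [1, Theorem 3.9].

The map $T_d$ is the resolvent of a maximally monotone operator in the metric

$$\mathcal M=\begin{pmatrix}\beta I&B^\top\\B&I/\rho\end{pmatrix};$$

see [7] and [1, Lemmas 3.6 and 3.7]. It is therefore firmly nonexpansive. With $G=I-T_d$, $F=I-sG$ and $s\in(0,2]$, this gives

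$$\|Fw-Fv\|_{\mathcal M}^2\le\|w-v\|_{\mathcal M}^2-s(2-s)\|Gw-Gv\|_{\mathcal M}^2.\tag{2.4}$$

Assumption 2.1 implies $c\Gamma^{-1}I\preceq\mathcal M\preceq CI$, with $c,C$ depending only on $\rho,\beta$. Proximal maps are nonexpansive, and $B\bar u-(\bar p,\bar q)=B(\bar u-u)+(\bar\eta-\eta,\bar\mu-\mu)/\rho$. Hence

$$R_k\le C\|w^k-\bar w^k\|\quad\text{whenever }d^{k+1}=d^k.\tag{2.5}$$

The following lemma quantifies the argument of [1, Lemma 3.3].

**Lemma 2.2.** *Under Assumption 2.1, at most $m$ indices $k\ge k_0:=\lceil\beta\Gamma^2\rceil$ satisfy $d^{k+1}\ne d^k$. For each of them, step $k-1$ is a Halpern step.*

*Proof.* The second assertion follows from the acceptance rule. For such a $k$, (2.3) gives $\|\mu^k\|\le\lambda_p$, so $\|\tilde\mu^k\|\le3\lambda_p$. Hence $y_j^k+\tilde\mu_j^k/\beta$ differs from $\frac{k}{k+1}\bar y_j^{k-1}$ by at most $\Gamma/(k+1)+3\lambda_p/\beta\le\vartheta$.

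If $d_j^k=1$, it follows that $|\bar y_j^k|\le|\bar y_j^{k-1}|<\nu$. If $d_j^k=2$, then $\bar y_j^k\ge0$, and the case $d_j^k=3$ is symmetric. So a coordinate of $d^k$ can only change to $1$, and it then stays there. ∎

### 2.2. The anchored form and a comparison sequence

Links between momentum and anchoring are well known [2, 12]. We need a form that includes rejections. Put $z^k=w^k+\frac ka(w^k-\hat w^k)$ and

$$(\gamma_k,s^k,t_k)=\begin{cases}\big(\frac a{k+2a},\,z^k,\,t\big)&\text{for an accelerated step},\\ \big(\frac1{k+2},\,w^0,\,1\big)&\text{for a Halpern step}.\end{cases}$$

**Lemma 2.3.** *With $F_k=I-t_k(I-T_{d^k})$,*

$$w^{k+1}=\gamma_ks^k+(1-\gamma_k)F_kw^k,\qquad z^{k+1}=\gamma_k's^k+(1-\gamma_k')F_kw^k.\tag{2.6}$$

*Here $\gamma'_k=1-\frac{a-1}{k+2a}$ for an accelerated step and $\gamma'_k=\frac{k+1+a}{a(k+2)}$ for a Halpern step. If an $\mathcal M$-ball centered at a fixed point of $T_{d^k}$ contains $w^0,w^k,z^k$, then it contains $w^{k+1}$, $z^{k+1}$ and any trial point of step $k$.*

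*Proof.* Substituting $k\hat w^k=(k+a)w^k-az^k$ into (2.2) gives the first identity, which is immediate for (2.3). The second follows from the first and the definition of $z^{k+1}$. Finally, $\gamma_k,\gamma_k'\in[0,1]$ and $F_k$ is nonexpansive. ∎

We will use the elementary estimates, valid for $1\le K\le k$,

$$\prod_{i=K}^{k-1}(1-\gamma_i)\le\frac{K+1}{k+1},\qquad\prod_{i=K}^{k-1}\frac{i+a}{i+2a}\asymp\Big(\frac Kk\Big)^a.\tag{2.7}$$

Next we compare the iterates with a sequence that uses the same anchors but starts with a small residual. Comparison of anchored trajectories also appears in [13]. The two cases of the proof adapt the potential function of [6] and the difference estimate of [9].

**Lemma 2.4.** *Let $T$ be firmly nonexpansive on a Euclidean space, with fixed point $w^*$, and let $G=I-T$. Let $K\ge1$. Suppose that (2.6) holds with $F_k=I-t_kG$ for $K\le k<L$, and that these steps form at most $l$ runs. If $w^0,w^K,z^K$ lie within distance $H$ of $w^*$, then there are $v^K,\dots,v^L$ within distance $H$ of $w^*$ such that*

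$$w^{k+1}-v^{k+1}=(1-\gamma_k)(F_kw^k-F_kv^k)\quad(k<L),\qquad\|Gv^k\|\le C_lH/k\quad(k\le L).\tag{2.8}$$

*The constant $C_l$ depends only on $l,\alpha,t$.*

*Proof.* Let $v^K$ be the fixed point of the contraction $v\mapsto(w^0+KTv)/(K+1)$. Then $\|v^K-w^*\|\le H$ and $\|Gv^K\|\le2H/K$. Define $v^{k+1}=\gamma_ks^k+(1-\gamma_k)F_kv^k$. All points involved stay within distance $H$ of $w^*$, and the identity in (2.8) holds.

It remains to show that a bound $k\|Gv^k\|\le CH$ at the start of a run persists through its endpoint, with a larger $C$. Within a run $F_k=F$ is fixed. Put $g^k=v^k-Fv^k$, a fixed positive multiple of $Gv^k$.

*Case 1: a Halpern run, or $a=1$.* Then $s^k=s$ is constant, $\gamma_k=1/(k+2)$, and

$$v^{k+1}-v^k=-g^k-\frac{v^{k+1}-s}{k+1}=-\frac{(k+1)g^k+v^k-s}{k+2}.$$

Nonexpansiveness of $F$ gives $2\langle g^{k+1}-g^k,v^{k+1}-v^k\rangle\ge\|g^{k+1}-g^k\|^2$. Use the first expression above in the product with $g^{k+1}$, and the second in the product with $g^k$. Multiplying by $(k+1)(k+2)$ shows that

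$$V_k=k(k+1)\|g^k\|^2+2(k+1)\langle g^k,v^k-s\rangle$$

is nonincreasing. Initially $V_k\le CH^2$, and always $V_k\ge(k\|g^k\|)^2-8Hk\|g^k\|$. The bound follows.

*Case 2: an accelerated run with $a>1$.* For this estimate only, extend the run by one more accelerated step. Put $E_k=(k+2a)\|v^{k+1}-v^k\|$. Since $v^{k+1}-v^k+g^k=\gamma_k(z^k-Fv^k)$, the numbers $E_k$ and $(k+2a)\|g^k\|$ differ by at most $2aH$. Moreover,

$$v^{k+2}-v^{k+1}=(1-\gamma_{k+1})(Fv^{k+1}-Fv^k)+\gamma_{k+1}(z^{k+1}-z^k)+(\gamma_{k+1}-\gamma_k)(z^k-Fv^k),$$

and $\|z^{k+1}-z^k\|\le2H(a-1)/(k+2a)$. Therefore

$$E_{k+1}\le\Big(1-\frac{a-1}{k+2a}\Big)E_k+\frac{2a^2H}{k+2a}.$$

So $E_k$ never exceeds the larger of its initial value and $2a^2H/(a-1)$. ∎

## 3. Upper bounds on the iteration complexity

In this section, constants depend only on $m$, $\Gamma$ and the algorithm parameters. By Lemma 2.2, the branch changes at most $k_0+m$ times. Apply Lemma 2.3 between changes, and move the center of the ball at each change. This gives a radius $H$, polynomial in $m$ and $\Gamma$, such that $w^0,w^k,z^k$ always lie within $\mathcal M$-distance $H$ of a chosen fixed point of $T_{d^k}$.

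We first bound the time spent on one branch.

**Lemma 3.1.** *Under Assumption 2.1, let $\varepsilon\in(0,1]$, $1\le K\le L\le N_\varepsilon$ and $d^K=\dots=d^L$.*

(i) *If acceleration is on at $k\in[K,L]$, then $k\le C\max\{\varepsilon^{-1},K\varepsilon^{-1/a}\}$.*

(ii) *If $K\le K'\le L$ and $t_k<2$ for $K'\le k<L$, then $L\le C\max\{K',\varepsilon^{-1},(K/\varepsilon)^{2/3}\}$.*

*Proof.* There are at most $2N_{\max}+1$ runs, so Lemma 2.4 applies in the metric $\mathcal M$. Put $\Delta_k=\|w^k-v^k\|_{\mathcal M}$. For $k<L$ we have $R_k>\varepsilon$. By (2.5), (2.8) and nonexpansiveness of $G$, there is a constant $C_1$ such that

$$c\varepsilon\le\|Gw^k-Gv^k\|_{\mathcal M}\le\Delta_k\qquad\text{for }\max\{K,C_1/\varepsilon\}\le k<L.\tag{3.1}$$

(i) We may assume $k-1\ge\max\{K,C_1/\varepsilon\}$. Fewer than $N_{\max}$ steps before $k$ are Halpern steps. So (2.7) and (2.8) give $\Delta_{k-1}\le C(K/k)^a$, and the claim follows from (3.1).

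(ii) Put $N=\lfloor L/2\rfloor$. We may assume $N\ge\max\{K',C_1/\varepsilon\}$. By (2.4), (2.8) and (3.1), $\Delta_{k+1}^2\le\Delta_k^2-c\varepsilon^2$ for $N\le k<L$. Hence $cL\varepsilon^2\le\Delta_N^2\le C(K/L)^2$. ∎

Let $\Psi(e)=\max\{e,\frac23(1+e)\}$. This map is increasing. Its iterates are $\Psi^l(e)=2-(2-e)(2/3)^l$ for $e\le2$, and $\Psi^l(e)=e$ for $e\ge2$. Thus (1.2) reads

$$\kappa=\Psi^m(1)\quad(t<2),\qquad\kappa=\max_{0\le i\le J}\Psi^{m-i}(1+i/a)\quad(t=2).\tag{3.2}$$

**Theorem 3.2.** *Every instance in $\mathcal P(m,\Gamma)$ satisfies $N_\varepsilon\le C\varepsilon^{-\kappa}$ for all $\varepsilon\in(0,1]$.*

*Proof.* Assume $N_\varepsilon>k_0$. Let $K_1<\dots<K_s$ be the indices $K\in(k_0,N_\varepsilon]$ with $d^K\ne d^{K-1}$. By Lemma 2.2, $s\le m$. Put $K_0=k_0$ and $K_{s+1}=N_\varepsilon+1$. We apply Lemma 3.1 to each interval $[K_i,K_{i+1}-1]$.

If $t<2$, take $K'=K_i$ in part (ii). Induction gives $K_{i+1}\le C\varepsilon^{-\Psi^i(1)}$, as required.

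If $t=2$, let $K'$ be the first index of the interval at which acceleration is off, or its last index if there is none. Part (i) bounds $K'$, and part (ii) then applies. In particular, $K_1\le C/\varepsilon$.

Let $r\le s$ be the largest index such that acceleration is on at $K_r$, with $r=0$ if there is none. Each of the first $r$ changes used a rejection, so $r\le J$. If $r\ge1$, repeated use of part (i) gives $K_r\le C\varepsilon^{-(1+(r-1)/a)}$. Both parts together then give

$$K_{r+1}\le C\varepsilon^{-e},\qquad e=\max\{1+r/a,\ \Psi(1+(r-1)/a)\}.$$

For $r=0$ this bound holds with $e=1$. In all later intervals $K'=K_i$, so each of them replaces the exponent $e$ by $\Psi(e)$. The result follows from (3.2). ∎

**Remark 3.3.** For $t<2$, the dependence on $m$ is at worst polynomial. If $w^*$ is the chosen fixed point of $T_{d^k}$, then (2.4) and (2.6) give

$$\|w^{k+1}-w^*\|_{\mathcal M}^2\le\gamma_kH^2+\|w^k-w^*\|_{\mathcal M}^2-t(2-t)\|w^k-\bar w^k\|_{\mathcal M}^2.$$

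Sum over $N\le k<2N$ with $N\ge k_0$. By Lemma 2.2,

$$t(2-t)\sum_{k=N}^{2N-1}\|w^k-\bar w^k\|^2_{\mathcal M}\le(m+1+a)H^2.$$

By (2.5), $N_\varepsilon\le\operatorname{poly}(m,\Gamma)\,\varepsilon^{-2}$, independently of $N_{\max}$. The same proof, including that of Lemma 2.2, applies to the unaccelerated iteration $w^{k+1}=\bar w^k$.

## 4. Matching lower bounds

Unless stated otherwise, constants in this section depend only on $\rho,\beta,\alpha,t$.

### 4.1. A block that stores a rotation

Put $\delta=(\sqrt{\beta/\rho}-1)/3$, $\lambda_0=1$ and $\lambda_p=3\sqrt m$, and let $\nu\le1/(10\sqrt m)$. The data $A,D,f$ are direct sums of $m$ blocks. We omit the block index $j$ where possible.

A block has variables $(x_1,x_2,y,\eta_1,\eta_2,\mu)$ and data

$$A=\delta\begin{pmatrix}-\theta&\theta\\1&0\end{pmatrix},\qquad D=\delta\,(1,\ \theta^2),\qquad f(p_1,p_2)=|p_1|+\varphi(p_2).$$

Here $\theta\in(0,1]$, and $\varphi$ is convex, $1$-Lipschitz and level-bounded. For the whole instance,

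$$\|A\|\le\sqrt3\,\delta,\qquad\sigma_{\min}(D^\top)\ge\delta,\qquad L_f\le\sqrt{2m},\qquad\|B\|\le1+\sqrt5\,\delta.$$

Hence $\lambda_p$ is admissible, $\lambda_0/\nu-3\lambda_p\ge1$, and $\beta I-\rho B^\top B\succeq\rho\delta I$. In particular, $\|\cdot\|_{\mathcal M}\asymp\|\cdot\|$.

**Lemma 4.1.** *There is $h\in(0,1)$, depending only on $\rho,\beta$, with the following property. Suppose that $d^0=(2,\dots,2)$, that the maps $T_d$ with $d\in\{1,2\}^m$ have a common fixed point $w^*$, and that $\|w^0\|,\|w^*\|\le h$. Then $d^k\in\{1,2\}^m$ and $\|w^k\|,\|z^k\|\le1$ for all $k$. At every iterate and trial point, each block satisfies $|\delta x_1|<1$, $|\bar\eta_2|<1$, $\bar p_1=\bar q=0$ and*

$$\begin{aligned}\bar\eta_1&=\eta_1+\rho\delta\theta(x_2-x_1),&\bar x_1&=x_1-\tfrac\delta\beta(\tilde\mu-\theta\tilde\eta_1+\tilde\eta_2),\\ \bar\mu&=\mu+\rho(\delta x_1+\delta\theta^2x_2-y),&\bar x_2&=x_2-\tfrac{\delta\theta}\beta(\theta\tilde\mu+\tilde\eta_1).\end{aligned}\tag{4.1}$$

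*Moreover, $\bar y=0$ if $d_j=1$, and $\bar y=\max\{y+\tilde\mu/\beta,0\}$ if $d_j=2$.*

*Proof.* As long as the branches lie in $\{1,2\}^m$, Lemma 2.3 bounds the iterates, the $z^k$, the trial points and their images by $Ch$. For small $h$, the projections defining $\bar\eta_1$ and $\bar\mu$ then have interior values. They are therefore inactive, which gives $\bar p_1=\bar q=0$ and (4.1).

For small $h$ we also have $|y+\tilde\mu/\beta|\le1/\beta\le\vartheta$. This gives the formulas for $\bar y$. In particular $\bar y\ge0$, which closes the induction. ∎

We say that block $j$ is *released* at $K_j$, the first index $k$ with $d_j^k=1$. A released block has $\bar y=0$ from then on, so it causes no further rejections. Define

$$\chi=\delta(1+\theta^2),\qquad\sigma^2=\rho\delta\chi\theta^2/\beta,\qquad Z=\delta\theta(\theta\mu+\eta_1)/\beta.$$

Then $\sigma\asymp\theta$ and $\sigma<1/2$. By (4.1),

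$$\bar Z=Z+\sigma^2(x_2-y/\chi),\qquad\bar x_2=x_2-2\bar Z+Z.\tag{4.2}$$

The $x_2$-entry of the residual vector is $\bar Z$, so

$$R_k\ge|\bar Z^k|.\tag{4.3}$$

**Lemma 4.2.** *In the setting of Lemma 4.1, suppose that a block is released at $K$ and has $x_2+Z\ge X>0$ at $w^K$. If $k\ge K$ and steps $K,\dots,k-1$ form at most $l$ runs, then*

$$R_k\ge c\,\theta X\prod_{i=K}^{k-1}(1-\gamma_i)\sqrt{1-t_i(2-t_i)\sigma^2}\ -\ \frac{C_l}k.$$

*Proof.* Let $\zeta=\sigma^2+\mathrm i\sigma\sqrt{1-\sigma^2}\in\mathbb C$. Then

$$|\zeta|=\sigma,\qquad\sigma^2/\zeta=2\sigma^2-\zeta,\qquad|1-s\zeta|^2=1-s(2-s)\sigma^2\quad(s\in\mathbb R).$$

Consider the real-linear functional

$$\psi(w)=x_2+\frac Z\zeta+\frac{\zeta}{1-\zeta}\,\frac y\chi.$$

It satisfies $\operatorname{Re}\psi(w)=x_2+Z$ and $|\psi(w)|\le C\|w\|$. When $\bar y=0$, (4.2) gives

$$\psi(\bar w)=x_2-Z+Z/\zeta-\zeta(x_2-y/\chi)=(1-\zeta)\psi(w).$$

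So from index $K$ on, $\psi(w^k)$ and $\psi(z^k)$ obey (2.6) with $T$ replaced by multiplication by $1-\zeta$. This map is firmly nonexpansive on $\mathbb C$. Lemma 2.4 provides numbers $v^k$ with $\sigma|v^k|\le C_l/k$ and

$$|\psi(w^k)-v^k|=\Pi\,|\psi(w^K)-v^K|,$$

where $\Pi$ is the product in the statement. Since $\Pi\le2K/k$, we obtain $\sigma|\psi(w^k)|\ge\sigma X\Pi-3C_l/k$.

The residual vector contains the entries $\delta\theta(\bar x_2-\bar x_1)$ and $\delta(\bar x_1+\theta^2\bar x_2)$. The first plus $\theta$ times the second is $\theta\chi\bar x_2$. Together with (4.3), this gives $\sigma|\psi(\bar w^k)|\le CR_k$. Finally, $|\psi(\bar w^k)|\ge|\psi(w^k)|/2$. ∎

The residual entries used here and in (4.3) do not depend on the branch. Our lower bounds therefore also hold if the residual is taken on the final branch, as in [1]. It remains to release the blocks at suitable times.

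### 4.2. The case $t<2$

Take the Huber function $\varphi(p)=\max_{|s|\le1}\{sp-s^2/(2g)\}$ with $g>0$. Then $w^*=0$ is a fixed point of every $T_d$. In the setting of Lemma 4.1,

$$\bar\eta_2=\frac g{g+\rho}(\eta_2+\rho\delta x_1).$$

We start each block at an eigenvector. Given $0<\omega\le\min\{\theta,1/8\}$ and $\pi_*\in(0,1/2]$, put $b=\beta\omega/(1-2\omega)$. Define the initial values successively by

$$y=\frac\nu{(1-\omega)\pi_*},\qquad\mu=-by,\qquad x_2=\frac{y/\chi}{1+\omega b/(\beta\sigma^2)},\qquad x_1=\frac{(1+\omega b/\rho)y}\delta-\theta^2x_2,$$

$$\eta_1=\frac{bx_2}{\delta\theta}-\theta\mu,\qquad\eta_2=\frac{bx_1}\delta-\mu+\theta\eta_1.$$

The numbers $x_1,x_2,\eta_1,\eta_2$ are positive. We may thus define $g>0$ by

$$\frac g{g+\rho}=\frac{(1-\omega)\eta_2}{\eta_2+\rho\delta x_1}.$$

Note that $Z=bx_2/\beta$. Substitution into (4.1) and (4.2) shows that branch $2$ multiplies this vector by $1-\omega$.

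Since $\omega\le\theta$, we have $x_2\ge cy$, and the vector has norm at most $Cy$. Take $\nu=c\pi_*/\sqrt m$ with $c$ small. Then Lemma 4.1 applies, and the instance belongs to $\mathcal P(m,C)$.

**Lemma 4.3.** *For any $t\in(0,2]$, each block has the following properties.*

(i) *$1/(2\omega\pi_*)\le K_j\le C/(\omega\pi_*)$.*

(ii) *$x_2+Z\ge c\nu$ at $w^{K_j}$, and $R_k\ge c\nu\omega$ for $k<K_j$.*

(iii) *If $\alpha>2$ and $\pi_*$ is small enough in terms of $\alpha,t,N_{\max}$, then acceleration is off at $K_j$.*

*Proof.* For $k\le K_j$, the block of $w^k$ is $\pi_k$ times the initial vector, and the block of $z^k$ is $\xi_k$ times that vector. Here $\pi_k,\xi_k\in(0,1]$ obey (2.6) with $F_k=1-t_k\omega$. For $k<K_j$ we have $\bar y^k=\nu\pi_k/\pi_*$. So $K_j-1$ is the first index with $\pi_k<\pi_*$.

(i) An accepted accelerated step preserves $\pi_k\ge\pi_*$. A Halpern step preserves it if $1+(k+1)(1-\omega)\pi_*\ge(k+2)\pi_*$, which holds when $k+1\le1/(2\omega\pi_*)$. This proves the lower bound.

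With $s=\omega\min\{t,1\}$, every step satisfies $\pi_{k+1}\le\frac a{k+2}+(1-s)\pi_k$. By induction,

$$\pi_k\le\frac{2a}{s(k+1)}.\tag{4.4}$$

Indeed, the bound at $k+1$ is trivial if $s(k+2)\le2$, and otherwise it follows from the recursion. This proves the upper bound.

(ii) Every step satisfies $\pi_{k+1}\ge\pi_k/4$. Hence $\pi_k\ge\pi_*/16$ for $k\le K_j$. Both claims now follow from $x_2\ge cy$, $Z=bx_2/\beta$ and (4.3).

(iii) Put $a'=(a-1)/2>0$, $k_1=\lceil4a/(t\omega)\rceil$ and $L=\lfloor1/(2\omega\pi_*)\rfloor$. For small $\pi_*$ we have $k_1<L$. Suppose that steps $K,\dots,N-1$ are accelerated, where $k_1\le K\le N\le L$. With $n_k=k+2a$, these steps satisfy

$$\xi_{k+1}\le\Big(1-\frac{2a'}{n_k}\Big)\xi_k+\frac{2a'}{n_k}\pi_k,\qquad\pi_{k+1}\le\frac a{n_k}\xi_k+(1-t\omega)\pi_k.$$

We claim that, with $E=4a\,n_K^{a'}$,

$$\xi_k\le En_k^{-a'},\qquad\pi_k\le\frac{2a}{t\omega}En_k^{-a'-1}\qquad(K\le k\le N).$$

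At $k=K$ this follows from $\xi_K\le1$ and (4.4). For the induction step, note that $t\omega n_k\ge4a$. The recursions therefore multiply the first bound by at most $1-a'/n_k$, and the second by at most $1-t\omega/2\le1-(a'+1)/n_k$. The inequality $1-e/n_k\le(1+1/n_k)^{-e}$ for $e>0$ completes the induction.

Put $U(k)=\omega\pi_*k$. Since $\pi_N\ge\pi_*$, the claim gives $U(N)^{1+a'}\le CU(K)^{a'}$. Hence

$$U(N+1)\le CU(K)^{r},\qquad r=a'/(1+a').$$

Suppose acceleration were on at $L$. Then steps $k_1,\dots,L-1$ would consist of at most $N_{\max}$ such strings, possibly empty, separated by single Halpern steps. Since $U(k_1)\le C\pi_*$, we would obtain

$$1/4\le U(L)\le C'\pi_*^{\,r^{N_{\max}}},$$

where $C'$ depends only on $\alpha,t,N_{\max}$. This fails for small $\pi_*$. ∎

**Theorem 4.4.** *Let $t<2$ and $\Gamma\ge C$. For all sufficiently small $\varepsilon$, some instance in $\mathcal P(m,\Gamma)$ with $n=2m$ satisfies $N_\varepsilon\ge c'\varepsilon^{-(2-(2/3)^m)}$. Here $c'>0$ depends only on $m$ and the algorithm parameters.*

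*Proof.* In this proof, constants may also depend on $m$ and $N_{\max}$. Fix $\pi_*$ as in Lemma 4.3(iii), or take $\pi_*=1/2$ if $\alpha=2$. Let $e_1=1$ and $e_{j+1}=\frac23(1+e_j)$, so that $e_{m+1}=\kappa$. For large $S$, give block $j$ the parameters

$$\omega_j=S^{-e_j},\qquad\theta_j=S^{-e_{j+1}/2}.$$

By Lemma 4.3, $K_j\asymp S^{e_j}$, and $R_k\ge c/S$ for $k<K_1$. Moreover, $\gamma_k=1/(k+2)$ for all $k\ge K_1$, because either $a=1$ or acceleration is off.

Put $K_{m+1}=\lceil S^{\kappa}\rceil$, and let $K_j\le k<K_{j+1}$. Since $k\sigma_j^2\le C$, the product in Lemma 4.2 is at least $cK_j/k$. Also $\theta_jK_j\asymp S^{e_{j+1}-1}$, which tends to infinity with $S$. Hence, for large $S$,

$$R_k\ge\frac{c\,\theta_jK_j-C}k\ge\frac cS.\tag{4.5}$$

Thus $R_k\ge c/S$ for all $k<K_{m+1}$. Take $S=c/(2\varepsilon)$. ∎

**Remark 4.5.** The blocks above, with $m=1$, show two further limits of the rates in [1].

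First, the objective gap has no uniform rate. Every branch problem has the origin as its only minimizer, so the limiting objective value is $0$. But $\lambda_0\Phi(\bar y^k)=1$ for $k\le K_1-2$, and $K_1\to\infty$ as $\omega\to0$.

Second, no choice of $\alpha>2$, $t$ and $N_{\max}$ guarantees the rate $o(1/k)$ on every fixed instance. By Lemma 4.3(iii), for all large $k$,

$$(k+2)\psi(w^{k+1})=\psi(w^0)+(1-\zeta)(k+1)\psi(w^k).$$

Hence $k\psi(w^k)\to\psi(w^0)/\zeta\ne0$, and $\liminf_k kR_k>0$.

### 4.3. The case $t=2$

Now the square-root factors in Lemma 4.2 equal $1$ on accelerated steps, so even a fast rotation decays slowly. To use this, we need clocks that spend a prescribed number of rejections.

Take $\varphi(p)=g|p+1|$, so that $f$ is a weighted $\ell_1$ loss. For a speed $\omega>0$, choose

$$x_1^0=x_2^0=\frac{y^0}\chi,\qquad\mu^0=-\beta\chi\omega,\qquad\eta_1^0=\frac{\beta\omega}{\delta\theta}-\theta\mu^0,\qquad g=\eta_2^0=\frac{\beta\omega}\delta-\mu^0+\theta\eta_1^0.$$

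The multiplier $\bar\eta_2$ is the projection of $\eta_2+\rho(\delta x_1+1)$ onto $[-g,g]$. In the setting of Lemma 4.1, it therefore always equals $g$. By (4.1), branch $2$ keeps all multipliers fixed and subtracts $\omega(1,1,\chi)$ from $(x_1,x_2,y)$, provided that the new $y$ is nonnegative. Also $Z=\omega$.

Until its release, a block of $w^k$ is thus the initial vector shifted $\tau_k$ times by this translation. The real number $\tau_k$ is the same for all unreleased blocks. It is obtained from (2.2) and (2.3) with $\tau_0=\hat\tau_0=0$ and $\bar\tau_k=\tau_k+1$, so it depends only on which steps are accelerated.

**Lemma 4.6.** *Let $t=2$. Take integers $1\le Q\le N_{\max}$ and $Q^2+Q\le K_1<\dots<K_m$, and numbers $\theta_j\in[1/K_j,1]$. There is an instance in $\mathcal P(m,C\sqrt m)$ with $\nu=c/\sqrt m$, satisfying the hypotheses of Lemma 4.1, with the following properties.*

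(i) *While acceleration is on, the rejections occur exactly at the steps in*
$$\mathcal S=\{K_1-Q-1,\dots,K_1-2\}\cup\{K_j-2:2\le j\le m\}.$$

(ii) *Block $j$ is released at $K_j$, and $x_2+Z\ge c\nu$ at $w^{K_j}$.*

(iii) *$R_k\ge c\nu/K_1$ for $k<K_1$.*

*Proof.* Schedule Halpern steps at the elements of $\mathcal S$. If $\mathcal S$ has at least $N_{\max}$ elements, also schedule them at all steps after its $N_{\max}$-th element. Schedule accelerated steps elsewhere. We compute $\tau_k$ from this schedule, build the instance, and then check that the algorithm follows the schedule.

*The clock.* Put $\ell_k=k-\tau_k$ and $b_k=1+\tau_k-\hat\tau_k$. An accelerated step or trial gives

$$b_{k+1}=\frac{kb_k}{k+\alpha},\qquad\tau_{k+1}-\tau_k=1+b_{k+1},\qquad\ell_{k+1}=\ell_k-b_{k+1}.$$

A Halpern step gives

$$\tau_{k+1}-\tau_k=b_{k+1}=\frac{\ell_k+1}{k+2},\qquad\ell_{k+1}=(k+1)b_{k+1}\le\ell_k+1.$$

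Both preserve the inequalities $0\le kb_k\le\ell_k\le k$. For the accelerated step, this follows from $\ell_{k+1}\ge(k+\alpha-1)b_{k+1}$. Consequently $0\le\tau_k\le k$, also at trial points. Every trial advances $\tau$ by at least $1$, and every Halpern step advances it by a number in $(0,1)$.

Before the first Halpern step, $\ell_k=0$. So the first $Q$ Halpern steps together advance $\tau$ by at most $Q^2/(K_1-Q+1)<1$.

*The instance.* Put

$$\tau_j^*=\frac{\tau_{K_j-2}+\tau_{K_j-1}}2,\qquad\omega_j=\frac\nu{4\chi_jK_j},\qquad y_j^0=\nu+\chi_j\omega_j(\tau_j^*+1).$$

At a point with parameter $\tau\in[0,K_j]$, branch $2$ gives

$$\bar y_j=\nu+\frac{\nu(\tau_j^*-\tau)}{4K_j}\ge\frac{3\nu}4.\tag{4.6}$$

Each block of $w^0$ has norm at most $C\nu$, because $\theta_jK_j\ge1$. A common fixed point of branches $1$ and $2$ is

$$x=0,\qquad y=0,\qquad\eta_2=g,\qquad\mu=-g/(1+\theta^2),\qquad\eta_1=-\theta\mu.$$

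It also has norm at most $C\nu$. So for $\nu=c/\sqrt m$ with $c$ small, we have $g<1$ and Lemma 4.1 applies. For branch $3$, a fixed point is $x_1=x_2=-1/\delta$, $y=-\chi/\delta$, with zero multipliers. The instance therefore belongs to $\mathcal P(m,C\sqrt m)$.

*The schedule is followed.* Suppose it has been followed up to $w^k$. By (4.6) and monotonicity of $\tau_k$, we have $d_j^{k+1}=2$ exactly when $k\le K_j-2$. If acceleration is off, step $k$ is a Halpern step, as scheduled. Otherwise the trial, with parameter $\tau'$, is rejected exactly when $\tau'>\tau_j^*$ for one of these $j$. There are three cases.

- If $k\notin\mathcal S$, then $\tau'=\tau_{k+1}\le\tau_{K_j-2}<\tau_j^*$ for all these $j$. The trial is accepted.
- If $k=K_j-2$, then $\tau'\ge\tau_k+1>\tau_{k+1}>\tau_j^*$. The trial is rejected.
- If $k$ is one of the first $Q$ elements of $\mathcal S$, then $\tau'\ge\tau_{K_1-Q-1}+1>\tau_{K_1-1}>\tau_1^*$. The trial is rejected.

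This proves (i) and gives the release times. The remaining claims follow from (4.6), $x_2=y/\chi$, $Z=\omega$ and (4.3). ∎

**Theorem 4.7.** *Let $t=2$ and $\Gamma\ge C\sqrt m$. For all sufficiently small $\varepsilon$, some instance in $\mathcal P(m,\Gamma)$ with $n=2m$ and a weighted $\ell_1$ loss satisfies $N_\varepsilon\ge c'\varepsilon^{-\kappa}$. Here $c'>0$ depends only on $m$ and the algorithm parameters.*

*Proof.* In this proof, constants may also depend on $m$ and $N_{\max}$. Let $i$ attain the maximum in (3.2), and put $Q=N_{\max}-i$. In Lemma 4.6, acceleration is then on at $K_j$ exactly for $j\le i$. For large $S$, set

$$e_j=1+(j-1)/a,\quad K_j=\lceil S^{e_j}\rceil\quad(j\le i+1),\qquad\theta_j=1\quad(j\le i).$$

For $i<j\le m$ there are two cases.

- If $e_{i+1}<2$, set $e_{j+1}=\frac23(1+e_j)$, $K_{j+1}=\lceil S^{e_{j+1}}\rceil$ and $\theta_j=S^{-e_{j+1}/2}$.
- Otherwise, set $K_{j+1}=2K_j$ and $\theta_j=1$.

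The index $K_{m+1}$ serves only as a horizon. Lemma 4.6 gives $R_k\ge c/S$ for $k<K_1$.

Let $j\le i$ and $K_j\le k<K_{j+1}$. At most two steps in this interval are Halpern steps. By Lemma 4.2, (2.7) and $a\ge1$,

$$kR_k\ge ck(K_j/k)^a-C\ge cK_{j+1}(K_j/K_{j+1})^a-C\ge cK_{j+1}/S-C.$$

Since $K_{j+1}/S\to\infty$, we get $R_k\ge c/S$ for all $k<K_{i+1}$ when $S$ is large.

If $e_{i+1}\ge2$, then $\kappa=e_{i+1}$. Otherwise $\kappa=e_{m+1}$, and the intervals with $j>i$ contain only Halpern steps, so the derivation of (4.5) applies to them. In both cases $R_k\ge c/S$ for all $k<S^\kappa$. Take $S=c/(2\varepsilon)$. ∎

**Theorem 4.8.** *Let $t=2$. There are $c,C>0$, depending only on $\rho,\beta,\alpha$, with the following property. Whenever $1\le m<N_{\max}$, some instance in $\mathcal P(m,C\sqrt m)$ with $n=2m$ and a weighted $\ell_1$ loss satisfies $R_k\ge c/m$ for all $k\le2^m$.*

*Proof.* Apply Lemma 4.6 with $Q=1$, $\theta_j=1$ and $K_j=2^{j-1}\lceil C_2\sqrt m\rceil$, where $C_2\ge2$. Only $m$ rejections occur, so acceleration stays on.

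The steps in $[K_j,2K_j)$ form at most three runs and include at most one Halpern step. On this interval, Lemma 4.2 gives $R_k\ge c/\sqrt m-C/k$, with constants independent of $m$ and $N_{\max}$. If $C_2$ is large enough, it follows that $R_k\ge c/\sqrt m$ for $K_1\le k<2^mK_1$. For $k<K_1$, Lemma 4.6(iii) gives $R_k\ge c/m$. ∎

## 5. Conclusions

We determined the worst-case complexity exponent of SAP-ADMM on the classes $\mathcal P(m,\Gamma)$, for sufficiently large $\Gamma$ and all admissible $\alpha$, $t$ and $N_{\max}$. The rates of [1] hold on each instance, but they cannot be made uniform, even when $D$ has one row. For $t<2$, the exponent is $2-(2/3)^m$. For $t=2$, the safeguard limit enters the exponent, and acceleration can make the method exponentially slower than the unaccelerated iteration.

These results concern the method as analyzed in [1], with fixed $\nu$, no restart and an arbitrary admissible initial point. The hard instances depend on the target accuracy and use nonzero initial multipliers. They rely on the iteration counter continuing across branch changes, so the lower bounds do not cover methods that reset it, such as that of [11].
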